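\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\begin{center}
{\large Reconstructing a whole random kinetic Ising network\\ from $N^{\eps}$ of its units in randomly initialized trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much data is needed to infer all $N^2$ couplings of a kinetic Ising model when only $N^{\eps}$ of its $N$ units are observed, for any fixed $0<\eps\le 1/3$. The couplings are Gaussian and fully asymmetric, of arbitrary fixed strength, and both this strength and $N$ are known. The data are independent trials of a fixed length of at least two steps, each started from a uniformly random state. We prove that the required number of trials is $N^{2/\eps+O(1)}$. With $N^{2/\eps+7}$ trials, a polynomial-time algorithm recovers the coupling matrix, including its hidden-to-hidden block, with vanishing relative mean squared error, up to the labels and signs of the units. With $N^{2/\eps-4}$ trials, no estimator is asymptotically better than the zero matrix. The reconstruction extends to networks in which only a fixed fraction of the rows is random, provided that the observed units are sampled from that fraction and that the other rows form a matrix of bounded norm with polynomially small entries. The case of a single stationary recording remains open.
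\end{abstract}

\section{Introduction}

A recording from a biological network usually reaches very few of its units. Almost every coupling then joins two units that are both unobserved, and it is natural to regard such couplings as lost. We examine this for the kinetic Ising model, in which $N$ spins $s_i(t)=\pm1$ are updated in parallel according to
\begin{equation}\label{eq:model}
p(s_i(t+1)\,|\,s(t))=\frac{e^{s_i(t+1)H_i(t)}}{2\cosh H_i(t)},\qquad H_i(t)=\sum_j J_{ij}s_j(t).
\end{equation}
We consider fully asymmetric Sherrington--Kirkpatrick (SK) couplings: the $J_{ij}$ are independent centered Gaussians of variance $J_0^2/N$. When every unit is observed, mean field theory solves the inverse problem \cite{RH,MS}. M\'ezard and Sakellariou \cite{MS} obtained the relation $D=AJC$, where $D$ and $C$ are the time-delayed and equal-time correlation matrices and $A$ is a diagonal matrix of gains.

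Dunn and Battistin \cite{DB} applied this relation to $P$ observed units while ignoring the others. They split the error into a rescaling, which they corrected, and a term produced by correlations with the hidden units, which defeated their correction in strongly coupled and heavily subsampled networks. Behind their analysis is the question of how much a tiny observed fraction says about the network, and whether strong coupling destroys that information.

Previous work on hidden units follows two routes. Approximate expectation maximization \cite{DR,TH,BHTR} fits the hidden couplings, without a guarantee of recovery. Other studies concentrate on couplings between observed units, either describing how hidden units distort them \cite{BRSB} or separating them from common input by means of a stimulus \cite{Ny} or of high-frequency correlations \cite{WM}. In learning theory, tensor methods can recover more independent sources than there are sensors when the mixing is linear \cite{DCC,BCMV,GVX}, and there are guarantees for sparse layered networks and noisy-or networks \cite{ABGM,AGMR}. We know of no published guarantee for the hidden-to-hidden couplings of the dense model (\ref{eq:model}) when the observed fraction tends to zero.

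In this paper we answer the question for repeated trials. A \emph{trial} starts from a uniformly random $s(0)$ and runs for a fixed number $T\ge2$ of steps. We record $s_i(0),\dots,s_i(T)$ for $i$ in a set $O$ of $P$ units, in $L$ independent trials with the same $J$ and $O$. Relabeling hidden units or reversing their sign conventions does not change the data, so we measure the error by
\[
\err(\hat J)=\min_G\ \frac{\|\hat J-G^\top JG\|_F^2}{J_0^2N},
\]
where $G$ runs over signed permutation matrices. For SK couplings the trivial estimate $\hat J=0$ has error tending to $1$.

\begin{theorem}\label{thm:main}
Fix $J_0>0$, $T\ge2$ and $0<\eps\le1/3$. Let $J$ have SK couplings, let $P=\lfloor N^\eps\rfloor$, and suppose that $N$ and $J_0$ are known.
\begin{itemize}
\item[(a)] If $L\ge N^{2/\eps+7}$, a randomized algorithm using $N^{2/\eps+O(1)}$ arithmetic operations returns $\hat J$ with $\err(\hat J)\le N^{-c}$ with probability tending to one. Here $c>0$ does not depend on $N$.
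\item[(b)] If $L\le N^{2/\eps-4}$, every estimator, whatever its running time, has $\err(\hat J)\ge1-o(1)$ with probability tending to one.
\end{itemize}
\end{theorem}

Observed units can always be discarded. Hence, in this protocol, polynomially many trials suffice whenever $P$ is at least a fixed power of $N$, and they give no nontrivial estimate when $P=N^{o(1)}$. The exponents do not depend on the coupling strength. Moreover, most of the network need not be random.

\begin{theorem}\label{thm:general}
Fix also $\theta,\delta,K>0$. Suppose that the rows of $J$ indexed by a set $\mathcal R$ of at least $\theta N$ units have SK couplings. Let the other rows form any deterministic matrix with operator norm at most $K$ and entries at most $N^{-\delta}$ in absolute value. If $O$ is sampled uniformly from $\mathcal R$, independently of $J$, and $N$, $J_0$ and $K$ are known, then Theorem \ref{thm:main}(a) remains true.
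\end{theorem}

The reconstruction uses the fact that there are more $k$-tuples of observed units than there are hidden units. Write $x=s(0)$, $y=s(1)$ and $z=s(2)$. Let $k$ be the least odd integer greater than $1/\eps$. Choose at random disjoint groups $O_1,\dots,O_{2k+2}\subset O$ of size $p=\lfloor P/(2k+2)\rfloor$, so that $p^k\ge N^{1+c}$. Put $\xi_{im}=\sqrt N J_{im}/J_0$, and $\xi_{Am}=\prod_{i\in A}\xi_{im}$ for a tuple $A$. To every unit $m$ we attach three vectors,
\begin{equation}\label{eq:uvw}
u_m=p^{-k/2}(\xi_{Am})_{A},\qquad v_m=p^{-k/2}(\xi_{Bm})_{B},\qquad w_m=p^{-1}(\xi_{im}\xi_{jm})_{(i,j)},
\end{equation}
where $A\in O_1\times\dots\times O_k$, $B\in O_{k+1}\times\dots\times O_{2k}$ and $(i,j)\in O_{2k+1}\times O_{2k+2}$. Let $U$ and $V$ be the $p^k\times N$ matrices with columns $u_m$ and $v_m$. From cumulants of observed spins we will form an equal-time matrix $\mathbf M$ and a time-delayed matrix $\boldsymbol\Delta$ such that
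\begin{equation}\label{eq:two}
\mathbf M\approx VU^\top,\qquad V^\top\boldsymbol\Delta\,U\approx\beta D .
\end{equation}
Here $\beta\ne0$ is explicit, and $D=\av{yx^\top}$ is the delayed correlation matrix of the \emph{entire} network. These relations give $D$ up to a rotation, as in the realization theory of Ho and Kalman \cite{HK}. A further tensor fixes the rotation, and the mean field relation then gives $J$.

Section 2 bounds the cumulants. Sections 3 and 4 establish the two relations in (\ref{eq:two}), and Section 5 completes the reconstruction. Sections 3--5 are written in the setting of Theorem \ref{thm:general}. This includes Theorem \ref{thm:main}(a), where the choice of $O$ is immaterial by exchangeability. Section 6 proves the lower bound.

Throughout, $\av{\cdot}$, $\var$ and the joint cumulants $\kappa$ refer to the dynamics at fixed $J$. The average over $J$ and $O$ is $\E$, with $L^q$ norms $\|\cdot\|_q$. Euclidean and operator norms are written $\|\cdot\|$, and $J_i$ is row $i$ of $J$. Positive constants $C,c$ may change between lines. They depend on the fixed parameters and on any fixed orders or exponents under discussion, but not on $N$, which is taken large. We set $K_0=K+3J_0$, with $K=0$ for SK couplings, and recall that $\|J\|\le K_0$ except with probability $e^{-cN}$.

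\section{The size of the cumulants $\kappa$}

Power counting predicts that a cumulant of $r$ distinct units has size $N^{-(r-1)/2}$ \cite{WM}. We prove this in mean square over the units, for every fixed $J$ with $\|J\|\le K_0$.

For a function $F$ of a trial, let $\partial_{jt}F$ be half the difference between its values at $s_j(t)=1$ and $s_j(t)=-1$. Put $|\nabla F|^2=\sum_{j,t}(\partial_{jt}F)^2$.

\begin{lemma}\label{lem:poincare}
Every $F$ satisfies $\var F\le C\av{|\nabla F|^2}$. If $\av F=0$ and $|\nabla F|\le1$ everywhere, then $\av{|F|^d}\le C^d\,d!$ for all $d\ge1$, with $C$ independent of $d$.
\end{lemma}

\begin{proof}
Consider one step from a state $s$ to a state $s'$, with average $\av{\cdot}_s$. Let $s^j$ be $s$ with spin $j$ flipped, and let $\mu_i(s)=\tanh(J_i\cdot s)$. The density of the step from $s^j$ relative to the step from $s$ is
\[
\ell_j=\prod_i(1+\Lambda_{ij}\omega_i),\qquad
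\omega_i=\frac{s_i'-\mu_i(s)}{\sqrt{1-\mu_i(s)^2}},\qquad
\Lambda_{ij}=\frac{\mu_i(s^j)-\mu_i(s)}{\sqrt{1-\mu_i(s)^2}}.
\]
Since $|J_{ij}|\le K_0$, Taylor's formula gives $\Lambda_{ij}=-2\sech(J_i\cdot s)J_{ij}s_j+O(J_{ij}^2)$. The matrix $(J_{ij}^2)$ has row and column sums at most $K_0^2$, so $\|\Lambda\|\le C$. The $\omega_i$ are independent with mean zero and variance one. Thus, for real $f_j$,
\[
\Big\langle\Big(\sum_jf_j(\ell_j-1)\Big)^2\Big\rangle_s
=\sum_{S\ne\emptyset}\Big(\sum_jf_j\prod_{i\in S}\Lambda_{ij}\Big)^2
\le\sum_{d\ge1}\frac1{d!}\Big\|\Lambda^{\otimes d}\sum_jf_je_j^{\otimes d}\Big\|^2\le C\sum_jf_j^2,
\]
where the $e_j$ are the coordinate vectors. By duality, every function $\psi(s')$ satisfies
\begin{equation}\label{eq:bessel}
\sum_j\av{(\ell_j-1)\psi}_s^2\le C\var_s\psi,\qquad\text{and also}\qquad \av{\ell_j^2}_s\le C.
\end{equation}

Let $F_t$ be the conditional average of $F$ given $s(0),\dots,s(t)$, with $F_{-1}=\av F$. Put $\sigma_t^2=\av{(F_t-F_{t-1})^2}$, so that $\var F=\sum_t\sigma_t^2$. Given the past, $s(t)$ has a product law, and therefore $\sigma_t^2\le\sum_j\av{(\partial_{jt}F_t)^2}$. For $t<T$, suppressing the states before time $t$,
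\[
F_t(s^j)-F_t(s)=\av{\ell_j\,[F_{t+1}(s^j,s')-F_{t+1}(s,s')]}_s+\av{(\ell_j-1)F_{t+1}(s,s')}_s .
\]
By the Markov property, $\partial_{jt}F_{t+1}$ is a conditional average of $\partial_{jt}F$. Cauchy--Schwarz and (\ref{eq:bessel}) now give
\[
\sigma_t^2\le C\sum_j\av{(\partial_{jt}F)^2}+C\sigma_{t+1}^2.
\]
Backward induction from $F_T=F$ proves the first claim.

For the second we use the argument of \cite{AS}. Applying the first claim to $e^{\lambda F/2}$ gives $\av{e^{\lambda F}}\le(1-C\lambda^2)^{-1}\av{e^{\lambda F/2}}^2$ for small $|\lambda|$. Iterating gives $\av{e^{c|F|}}\le C$, and the moment bounds follow.
\end{proof}

For a nonempty set $\tau\subset\{0,\dots,T\}$, let $\chi_{i\tau}=\prod_{t\in\tau}s_i(t)$. A \emph{pattern} $\alpha$ is a set of $|\alpha|$ pairs $(i,\tau)$ with distinct units $i$. We write $\kappa_\alpha$ for the joint cumulant of the corresponding $|\alpha|$ variables $\chi_{i\tau}$.

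\begin{lemma}\label{lem:cumulants}
For every fixed $r$, $\ \sum_{|\alpha|=r}\kappa_\alpha^2\le CN$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:poincare} repeatedly to Appell polynomials, as Li and Liu \cite{LL} do for continuous distributions. Define
\[
\mathcal P_\alpha=\Big(\prod_{(i,\tau)\in\alpha}\frac{\partial}{\partial\lambda_{i\tau}}\Big)\frac{e^{\lambda\cdot\chi}}{\av{e^{\lambda\cdot\chi}}}\bigg|_{\lambda=0}.
\]
For $\alpha\neq\emptyset$ we have $\av{\mathcal P_\alpha}=0$, and $\av{Y\mathcal P_\alpha}$ is the joint cumulant of $Y$ and the variables in $\alpha$. Also, $\mathcal P_\alpha$ is affine in each of its variables $\chi_{i\tau}$, with slope $\mathcal P_{\alpha\setminus(i,\tau)}$. For $F=\sum_{|\alpha|=r}f_\alpha\mathcal P_\alpha$ it follows that
\[
\av{F^2}\le C\av{|\nabla F|^2}\le C\sum_{i,\tau}\Big\langle\Big(\sum_{\alpha\ni(i,\tau)}f_\alpha\mathcal P_{\alpha\setminus(i,\tau)}\Big)^2\Big\rangle .
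\]
Induction from $\mathcal P_\emptyset=1$ gives $\av{F^2}\le C\sum f_\alpha^2$. By duality, $\sum_{|\alpha|=r-1}\av{Y\mathcal P_\alpha}^2\le C\av{Y^2}$. Summing over the $O(N)$ choices $Y=\chi_{i\tau}$ proves the lemma.
\end{proof}

\section{The equal-time term $\mathbf M$}

For a set $S$ of observed units, let
\[
M_S=\sum_{m=1}^N\prod_{i\in S}J_{im},\qquad\text{so that}\qquad \|M_S\|_q=O(N^{-(|S|-1)/2}).
\]
If the units were linear, their equal-time cumulants would be proportional to the $M_S$. The nonlinearity adds terms of the same size, which we now identify and subtract. We use Gaussian hypercontractivity \cite{Ja}: a polynomial $F$ of bounded degree in Gaussian variables satisfies $\|F\|_q\le C\|F\|_2$.

Let $\zeta$ be a standard Gaussian, let $a_d=\E\tanh^{(d)}(J_0\zeta)$, and put $a=a_1>0$. Note that $a_d=0$ for even $d$. Let $b_r=\tanh^{(r-1)}(0)$ be the $r$th cumulant of a fair spin. It is zero for odd $r$ and nonzero for even $r$.

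A \emph{hypertree} on a set $W$ is a family $\mathcal T$ of subsets of $W$, each of size at least two, whose bipartite incidence graph with $W$ is a tree. It satisfies $\sum_{S\in\mathcal T}(|S|-1)=|W|-1$. Let $\deg i$ count the sets of $\mathcal T$ containing $i$. For sets $W$ of even size, define $\tilde M_W$ recursively by
\begin{equation}\label{eq:tree}
\kappa(y_i:i\in W)=\sum_{\mathcal T}\ \prod_{i\in W}a_{\deg i}\prod_{S\in\mathcal T}b_{|S|}\tilde M_S ,
\end{equation}
where the sum is over hypertrees on $W$ whose sets have even size. The coefficient of $\tilde M_W$ is $a^{|W|}b_{|W|}\ne0$. Thus $\tilde M_W$ is a polynomial in observable moments, with coefficients independent of $N$.

\begin{lemma}\label{lem:tree}
Let $|W|=r$ be fixed and even, and put $\mathsf e_W=N^{r/2}(\tilde M_W-M_W)$. Then $\|\mathsf e_W\|_q\le C$ for every fixed $q$. Moreover, $\mathsf e_W$ is within $1/N$ in $L^2$ of a polynomial of bounded degree in the rows $(J_i)_{i\in W}$.
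\end{lemma}

\begin{proof}
Write $h_i=J_i\cdot x$. By conditional independence, the left side of (\ref{eq:tree}) equals $\kappa=\kappa(\tanh h_i:i\in W)$.

For a homogeneous polynomial $F$ of degree $n$ in the couplings, let $\wick F$ be its projection on the $n$th Wiener chaos. Since $\|x\|^2=N$ for every $x$, we have $\wick{h_i^d}=J_0^d\,\mathrm{He}_d(h_i/J_0)$, with $\mathrm{He}_d$ the monic Hermite polynomial. Hence $\tanh h_i=\sum_d a_d\,\wick{h_i^d}/d!$. A cumulant is a fixed linear combination of averages over independent copies of $x$, and these averages commute with the projection. The chaos expansion of $\kappa$ is therefore
\begin{equation}\label{eq:chaos}
\kappa=\sum_{(d_i)}\ \prod_{i\in W}\frac{a_{d_i}}{d_i!}\ \wick{\kappa(h_i^{d_i}:i\in W)} .
\end{equation}

We first truncate this sum. For two configurations $x,x'$,
\[
\E\big[\wick{(J_i\cdot x)^d}\ \wick{(J_i\cdot x')^d}\big]=d!\,J_0^{2d}\,(x\cdot x'/N)^d .
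\]
The part of (\ref{eq:chaos}) with some $d_i>d_*$ thus has squared $L^2$ norm at most $C\av{|x\cdot x'/N|^{d_*}}=O(N^{-d_*/2})$, where $x,x'$ are independent and uniform. This part is also bounded in every $L^q$, because $\kappa$ is bounded and the retained part has bounded degree. By interpolation, a sufficiently large fixed $d_*$ makes it smaller than any prescribed power of $N$ in any prescribed $L^q$. Since $\tilde M_W$ is a polynomial in such cumulants, the last assertion of the lemma follows.

Now fix $(d_i)$ and put $n=\sum_i d_i$. Give unit $i$ a set of $d_i$ legs. The product formula for cumulants \cite{LS} states that
\[
\kappa(h_i^{d_i}:i\in W)=\sum_\pi\prod_{S\in\pi}b_{|S|}M_S .
\]
Here $\pi$ runs over partitions of the legs whose incidence multigraph with $W$ is connected, and $M_S$ has one factor $J_{im}$ per leg. The product has $N^{|\pi|}$ monomials of degree $n$, so its projection has $L^2$ norm $O(N^{(|\pi|-n)/2})$. Connectedness gives $n\ge r+|\pi|-1$, with equality exactly for trees. All other terms are therefore $O(N^{-r/2})$. Each hypertree with degrees $(d_i)$ comes from $\prod_i d_i!$ partitions.

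It remains to remove the projection from the tree terms. By Wick's theorem, $\prod M_S-\wick{\prod M_S}$ is a sum over choices of $j\ge1$ disjoint pairs of legs, each pair belonging to one unit. A pair contributes a factor $J_0^2/N$ and identifies the summation indices of two blocks. In a tree this leaves $|\pi|-j$ indices. Each still appears in an unpaired leg, since joining $l$ blocks of size at least two uses only $2(l-1)$ legs. The resulting term has norm
\[
O\big(N^{-j}\,N^{(|\pi|-j)/2}\,N^{-(n-2j)/2}\big)=O(N^{-(r-1+j)/2})=O(N^{-r/2}).
\]

Consequently (\ref{eq:tree}) holds with $M$ in place of $\tilde M$, up to $O(N^{-r/2})$ in $L^2$, and hence in $L^q$ by truncation and hypercontractivity. Subtract the two identities. By induction on $r$, replacing $M_S$ by $\tilde M_S$ in a hypertree with several sets changes its value by $O(N^{-r/2})$. This bounds $\mathsf e_W$.
\end{proof}

For $r=2k$ and $r=2k+2$, form the array with entries $(N/(J_0^2p))^{r/2}\tilde M_W$, $W\in O_1\times\dots\times O_r$. Call these arrays $\mathbf M$ and $\mathbf M^+$. By (\ref{eq:uvw}),
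\begin{equation}\label{eq:M}
\mathbf M=VU^\top+\mathbf E,\qquad \mathbf M^+=\sum_mv_m\otimes u_m\otimes w_m+\mathbf E^+,
\end{equation}
where the errors have entries $(J_0^2p)^{-r/2}\mathsf e_W$. Lemma \ref{lem:tree} bounds their Frobenius norms only by a constant, which is the size of a whole component. Symmetry gives a much better bound on their operator norms. The idea of combining a trace bound with high eigenvalue multiplicity is borrowed from \cite{SX}.

\begin{lemma}\label{lem:symmetry}
View $\mathbf E$ or $\mathbf E^+$ as a matrix $\mathbf F$ with rows indexed by any $k$ of the groups and columns by the others. Then $\E\|\mathbf F\|^4\le C/p$.
\end{lemma}

\begin{proof}
We have
\[
\E\|\mathbf F\|^4\le\E\tr(\mathbf F\mathbf F^\top)^2=J_0^{-4r}\avg\,\E[\mathsf e_{XY}\,\mathsf e_{X'Y}\,\mathsf e_{X'Y'}\,\mathsf e_{XY'}],
\]
where the average is over row tuples $X,X'$ and column tuples $Y,Y'$. Each term is bounded by Lemma \ref{lem:tree}, and a fraction $O(1/p)$ of the terms has a repeated unit. Every other term equals $\tr(\mathcal S\mathcal S^*)^2$, where $\mathcal S$ is the integral operator with kernel $\mathsf e$ between the Gaussian $L^2$ spaces of $r-k$ rows and of $k$ rows.

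Project this kernel on polynomials of a fixed degree at most $n$, obtaining an operator $\mathcal S_0$. By Lemma \ref{lem:tree}, we can make the Hilbert--Schmidt norm of $\mathcal S-\mathcal S_0$ at most $1/N$. It therefore suffices to bound $\tr(\mathcal S_0\mathcal S_0^*)^2$.

The kernel is unchanged when one signed permutation of the $N$ columns is applied to all its rows. By induction in (\ref{eq:tree}), it is also odd in each row. A nonzero eigenvalue of $\mathcal S_0\mathcal S_0^*$ thus has an eigenspace that is invariant under signed permutations. Because $k$ is odd, this space consists of odd polynomials.

Choose in it a joint eigenfunction of the column sign flips. This function is odd in a set $I$ of columns and even in the rest, with $1\le|I|\le n$. Permuting columns produces $\binom N{|I|}\ge N$ orthogonal eigenfunctions. Every nonzero eigenvalue therefore has multiplicity at least $N$, and
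\[
\tr(\mathcal S_0\mathcal S_0^*)^2\le(\tr\mathcal S_0\mathcal S_0^*)^2/N\le\|\mathsf e\|_2^4/N\le C/N.\qedhere
\]
\end{proof}

Finally, the vectors attached to different units are nearly orthogonal.

\begin{lemma}\label{lem:orth}
With probability tending to one,
\[
\|U^\top U-I\|+\|V^\top V-I\|+\max_{m,n}|w_m\cdot w_n-\delta_{mn}|\le N^{-c}.
\]
\end{lemma}

\begin{proof}
Each inner product is a product over groups of $p^{-1}\sum_{i\in O_l}\xi_{im}\xi_{in}$. By Bernstein's inequality, all these factors are within $p^{-1/3}$ of $\delta_{mn}$ with probability tending to one. This handles the $w_m$ and the diagonal entries.

Let $Z$ be the off-diagonal part of $U^\top U$. Expand $\E\tr Z^{2q}$ over closed walks with $2q$ edges and no loops, and consider a walk with $v$ distinct vertices. Its expectation factors over the $k$ groups. Within one group, each edge receives a label $i$, and a term survives only if the edges of each label form a graph with even degrees.

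Each label then uses at least two edges, so there are at most $q$ labels. Each label also contains a cycle. Removing one edge from each of these edge-disjoint cycles leaves the graph connected, so there are at most $2q-v+1$ labels. One group thus contributes at most $Cp^{-\max(q,v-1)}$, and
\[
\E\tr Z^{2q}\le C\sum_{v\le2q}N^vp^{-k\max(q,v-1)}\le CN(N/p^k)^q .
\]
Since $p^k\ge N^{1+c}$, a large fixed $q$ and Markov's inequality give the claim. The proof for $V$ is the same.
\end{proof}

\section{The time-delayed term $\boldsymbol\Delta$}

For $W=(A,B)$ with $A,B$ as in (\ref{eq:uvw}), let $\kappa_W$ be the joint cumulant of the $2k$ spins $(y_j)_{j\in A}$ and $(z_i)_{i\in B}$. Define
\[
\boldsymbol\Delta_{BA}=\Big(\frac N{J_0^2p}\Big)^k\kappa_W,\qquad \beta=a^{2k}b_{k+1}^2\ne0 .
\]
We will also use the exact formula
\begin{equation}\label{eq:D}
D_{mn}=\tfrac12\av{\tanh(h+J_{mn})-\tanh(h-J_{mn})},\qquad h=\sum_{l\ne n}J_{ml}x_l ,
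\end{equation}
which shows that $|D_{mn}|\le|J_{mn}|$.

Many paths through the network contribute to $\kappa_W$, including paths through the observed units themselves. We do not need to enumerate them, because multiplication by $U$ and $V$ isolates the one we want.

\begin{lemma}\label{lem:delayed}
$\E\|\boldsymbol\Delta\|_F^2\le CN$ and $\ \E\|V^\top\boldsymbol\Delta U-\beta D\|_F^2\le N^{1-c}$.
\end{lemma}

\begin{proof}
Put $\phi_W=(N/J_0^2)^k\kappa_W$. Each $W$ is a uniformly random tuple from $\mathcal R$. Lemma \ref{lem:cumulants} gives $\E\kappa_W^2\le CN^{1-2k}$, that is,
\begin{equation}\label{eq:phi}
\E\phi_W^2\le CN.
\end{equation}
This proves the first claim. For the second, write
\[
(V^\top\boldsymbol\Delta U)_{mn}=\avg_W X_W^{mn},\qquad X_W^{mn}=\phi_W\,\xi_{Bm}\,\xi_{An},
\]
where the average is over all $p^{2k}$ tuples. We work at fixed groups and average over them at the end.

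Let $\E_i$ average over row $i$, and let $\E_W=\prod_{i\in W}\E_i$. For a set $R$ of the $2k$ positions, let $W_R$ be the units of $W$ in those positions. Then $X_W^{mn}=\sum_RX_{W,R}^{mn}$, where
\[
X_{W,R}^{mn}=\prod_{i\in W_R}(1-\E_i)\prod_{i\in W\setminus W_R}\E_i\ X_W^{mn}.
\]

\emph{The term $R=\emptyset$.} Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E_WX_W^{mn}=\E_W\Big[\prod_{i\in B}\frac{\partial}{\partial J_{im}}\prod_{j\in A}\frac{\partial}{\partial J_{jn}}\ \kappa_W\Big].
\end{equation}
Every partial derivative of $\kappa_W$ of fixed order in the couplings is bounded uniformly in $J$ and $N$, because this holds for the derivatives of the log-likelihood of a trial. In particular, (\ref{eq:ibp}) is $O(1)$.

Suppose $m,n\notin W$. Taylor expand the derivative in (\ref{eq:ibp}) in the $(2k)^2$ couplings between units of $W$. The linear term has mean zero, so setting these couplings to zero costs $O(1/N)$. Once they are zero, the spins in $\kappa_W$ are conditionally independent given $x$ and $(y_l)_{l\notin W}$, and
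\[
\kappa_W=\kappa\big(\tanh(J_j\cdot x),\,j\in A;\ \tanh(J_i\cdot y),\,i\in B\big).
\]
The law of $x$ and $(y_l)_{l\notin W}$ does not involve the rows in $W$. By multilinearity we may differentiate and average each argument separately. This turns the arguments into $a'x_n$ and $a'y_m$, where
\[
a'=\E\sech^2\big(J_0\sqrt{1-2k/N}\,\zeta\big)=a+O(1/N).
\]
We are left with the cumulant of $k$ copies of $x_n$ and $k$ copies of $y_m$. These are fair spins with correlation $D_{mn}$, so
\[
\log\av{e^{\lambda y_m+\lambda'x_n}}=\log\cosh\lambda+\log\cosh\lambda'+\log(1+D_{mn}\tanh\lambda\tanh\lambda').
\]
Differentiating $k$ times in each variable gives
\[
\E_WX_W^{mn}=\beta D_{mn}+O(J_{mn}^2+1/N).
\]
Tuples containing $m$ or $n$ occur for only $O(pN)$ pairs $(m,n)$, and for each such pair they form a fraction at most $2/p$ of all tuples. Hence
\begin{equation}\label{eq:mean}
\sum_{m,n}\E\big(\avg_WX_{W,\emptyset}^{mn}-\beta D_{mn}\big)^2\le C\Big(1+\frac Np+\sum_{m,n}\E J_{mn}^4\Big)\le N^{1-c}.
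\end{equation}

\emph{The terms $R\ne\emptyset$.} We first show that $\kappa_W$ is close to a sum of functions that each involve few observed rows. In its moments, replace each $z_i$ by $\tanh(J_i\cdot y)$ and Taylor expand in the observed input $\sum_{j\in O}J_{ij}y_j$. This input is bounded by $\sum_{j\in O}|J_{ij}|$, whose $L^q$ norm is $O(P/\sqrt N)=O(N^{-1/6})$. An expansion of sufficiently high fixed order thus approximates $X_W^{mn}$ within $N^{-2}$ in $L^2$.

Each term of the expansion contains a bounded number of observed spins $y_j$. Since the $y_j$ are independent given $x$, its average depends on the observed rows only through those units and $W$. So $X_W^{mn}$ is within $N^{-2}$ of a sum of functions that each depend on at most $d$ observed rows, for a constant $d$.

Apply the orthogonal Hoeffding decomposition \cite{OD} with respect to the observed rows, keeping the hidden rows fixed. The approximation has components only on sets $I$ with $|I|\le d$. The component on $I$ enters $X_{W,R}^{mn}$ only if $W_R\subset I$, which holds for a fraction at most $(d/p)^{|R|}$ of the tuples. Cauchy--Schwarz for each $I$, followed by summation over $I$, gives
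\begin{equation}\label{eq:hoeffding}
\E\big(\avg_WX_{W,R}^{mn}\big)^2\le Cp^{-|R|}\avg_W\E(X_{W,R}^{mn})^2+CN^{-4}.
\end{equation}

We now sum over $m,n$. Let $f\in\{0,1,2\}$ be the number of the halves $A,B$ whose positions lie entirely in $R$. If $f=0$, choose $i\in B$ and $j\in A$ outside $W_R$. Then $\|X_{W,R}^{mn}\|_2\le\|\E_i\E_jX_W^{mn}\|_2$, and Bessel's inequality gives
\[
\sum_{m,n}\big(\E_i\E_j[\phi_W\xi_{im}\xi_{jn}]\big)^2\le\E_i\E_j\,\phi_W^2 .
\]
The other factors $\xi$ are at most $\log N$ in absolute value outside an event of superpolynomially small probability. That event is negligible because $|\phi_W|\le CN^k$. If a half lies entirely in $R$, we sum its index trivially instead, at the cost of a factor $N$. Using (\ref{eq:phi}) and (\ref{eq:hoeffding}),
\[
\sum_{m,n}\E\big(\avg_WX_{W,R}^{mn}\big)^2\le Cp^{-|R|}N^{1+f}(\log N)^{4k}+CN^{-2}.
\]
Since $|R|\ge\max(1,fk)$ and $p^k\ge N^{1+c}$, this is at most $N^{1-c}$ after decreasing $c$. Together with (\ref{eq:mean}), this proves the lemma.
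\end{proof}

\section{The reconstructed couplings $\hat J$}

We now prove Theorem \ref{thm:general}, and with it Theorem \ref{thm:main}(a).

\emph{Sampling.} Use $\lceil N^{2/\eps+7}\rceil$ trials. Since $k\le1/\eps+2$, their number $L$ is at least $N^{2k+3}$. Form $\hat{\mathbf M}$, $\hat{\mathbf M}^+$ and $\hat{\boldsymbol\Delta}$ by substituting empirical moments. By Hoeffding's inequality, all the required moments are accurate to $L^{-1/2}\log N$ with probability tending to one. Both $\tilde M_W$ and $\kappa_W$ are fixed polynomials in these moments. Each array therefore changes in Frobenius norm by at most
\[
CN^{k+1}L^{-1/2}\log N\le CN^{-1/2}\log N .
\]

By Lemmas \ref{lem:symmetry}--\ref{lem:delayed} and Markov's inequality, there is an $\eta=N^{-c}$ for which the following hold with probability tending to one. The bound of Lemma \ref{lem:orth} holds with $\eta$. The errors in the empirical version of (\ref{eq:M}) have operator norm at most $\eta$ when either $A$ or $B$ is the row index. Finally, $\|J\|\le K_0$, $\max_{m,n}|J_{mn}|\le\eta$, and
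\[
\|\hat{\boldsymbol\Delta}\|_F\le\sqrt N\log N,\qquad \|V^\top\hat{\boldsymbol\Delta}U-\beta D\|_F\le\eta\sqrt N .
\]
We work on this event.

\emph{The matrix $D$ up to a rotation.} Let the columns of $\hat U$ be the top $N$ right singular vectors of $\hat{\mathbf M}$, and put $\hat V=\hat{\mathbf M}\hat U$. The matrices $U,V$ are within $\eta$ of isometries. Thus $\hat{\mathbf M}$ is within $C\eta$ of a matrix with $N$ singular values equal to one and the rest zero. Wedin's perturbation theorem \cite{SS} gives an orthogonal $N\times N$ matrix $Q$ with
\[
\|\hat U-UQ\|+\|\hat V-VQ\|\le C\eta .
\]
Consequently $D'=\beta^{-1}\hat V^\top\hat{\boldsymbol\Delta}\hat U$ satisfies
\begin{equation}\label{eq:rotated}
\|D'-Q^\top DQ\|_F\le C\eta\sqrt N\log N .
\end{equation}

\emph{The rotation.} We use random contractions, following \cite{MSS,ScS}. Draw $N^9$ independent standard Gaussian vectors $\gamma\in\mathbb R^{p^2}$. Contracting the last index of $\hat{\mathbf M}^+$ with $\gamma$ gives
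\[
\hat{\mathbf M}_\gamma=V\diag(\lambda)U^\top+\sum_l\gamma_lE_l,\qquad \lambda_m=w_m\cdot\gamma .
\]
The two operator norm bounds on the error say that $\|\sum_lE_lE_l^\top\|$ and $\|\sum_lE_l^\top E_l\|$ are at most $\eta^2$. The Gaussian matrix series inequality \cite{Tr} then gives
\[
\Pr\Big(\Big\|\sum_l\gamma_lE_l\Big\|\ge t\Big)\le2p^ke^{-t^2/(2\eta^2)}.
\]
With probability tending to one, every draw has error at most $\eta\log N$ and $\max_m|\lambda_m|\le\log N$. The symmetric part of $\hat V^\top\hat{\mathbf M}_\gamma\hat U$ is then within $C\eta\log N$ of $Q^\top\diag(\lambda)Q$.

Keep its top unit eigenvector whenever its two largest eigenvalues differ by at least $1$. By the Weyl and Davis--Kahan inequalities \cite{SS}, each kept vector is within $C\eta\log N$ of $\pm Q^\top e_m$ for some $m$.

Every $m$ is obtained with probability tending to one. Indeed, the event $4\sqrt{\log N}\le\lambda_m\le5\sqrt{\log N}$ has probability $N^{-8+o(1)}$. Given such a value of $\lambda_m$, every other $\lambda_n$ is Gaussian with mean $o(1)$ and variance at most $1+o(1)$. All of them are then below $2\sqrt{\log N}$ with probability $1-o(1)$. The chance that none of the $N^9$ draws has both properties is at most $\exp(-N^{1-o(1)})$, and we take a union bound over $m$.

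Two kept vectors belong to the same $m$ exactly when their inner product exceeds $1/2$ in absolute value. Take one vector from each class as the columns of a matrix, and let $\hat Q$ be the nearest orthogonal matrix in Frobenius norm. Then $\|\hat Q-Q^\top G\|_F\le C\eta\sqrt N\log N$ for some signed permutation $G$. Lemma \ref{lem:poincare}, applied to linear functions, gives $\|D\|\le C$. By (\ref{eq:rotated}), the matrix $\hat D=\hat Q^\top D'\hat Q$ satisfies
\begin{equation}\label{eq:Dhat}
\|\hat D-G^\top DG\|_F\le C\eta\sqrt N\log N .
\end{equation}

\emph{The mean field relation.} Let $a(\sigma)=\E\sech^2(\sigma\zeta)$. By (\ref{eq:D}),
\[
D_{mn}=J_{mn}\big[\av{\sech^2(J_m\cdot x)}+O(\eta)\big]=J_{mn}\big[a(\|J_m\|)+O(\eta)\big].
\]
The second equality follows by replacing the $x_l$ by Gaussians one at a time, at total cost $O(\sum_l|J_{ml}|^3)=O(\eta)$. This is the relation of \cite{MS} for uncorrelated initial spins.

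Thus row $m$ of $D$ is within $C\eta$ of $\Psi(J_m)$, where $\Psi(v)=a(\|v\|)v$. The function $\sigma a(\sigma)=\E[\zeta\tanh(\sigma\zeta)]$ has a strictly positive derivative. Hence $\Psi$ maps the ball of radius $K_0$ onto a ball, with an inverse whose Lipschitz constant is independent of $N$.

Project each row of $\hat D$ on the latter ball and apply $\Psi^{-1}$, obtaining $\hat J$. These operations commute with signed permutations, so (\ref{eq:Dhat}) gives $\err(\hat J)\le C\eta^2\log^2N\le N^{-c}$. All the arrays have at most $p^{2k+2}\le N^4$ entries, and the linear algebra is needed only to inverse polynomial accuracy. The total cost is therefore $N^{2/\eps+O(1)}$. \qed

\section{The lower bound on the number of trials $L$}

We now prove Theorem \ref{thm:main}(b), taking $O=\{1,\dots,P\}$. We show that, at the resolution of $L$ trials, the law of the data is specified by $o(N^2)$ bits. Until the last step we restrict to $\|J\|\le K_0$, and $\E$ includes the indicator of this event.

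\emph{Expansion of the observed law.} Let $\mu$ be the law of the observed part of one trial. Let $\nu_i$ be the law of the path of unit $i$, and put $\nu=\bigotimes_{i\in O}\nu_i$ and $\rho=\mu/\nu$.

Every path has $\nu_i$-probability at least $c$. To see this, note that $H_i(t)$ has mean zero and, by Lemma \ref{lem:poincare}, bounded variance. If a prefix of the path has probability at least $c'$, Chebyshev's inequality shows that $|H_i(t)|$ is bounded by a constant on at least half of that event. Either continuation then has probability bounded below, and we induct on $t$.

The functions $\bar\chi_{i\tau}=\chi_{i\tau}-\av{\chi_{i\tau}}$ and $\chi^*_{i\tau}=\chi_{i\tau}/(2^{T+1}\nu_i)$ are bounded dual bases of the mean-zero functions in $L^2(\nu_i)$. Writing $\bar\chi_\alpha$ and $\chi_\alpha^*$ for their products over a pattern, we have
\begin{equation}\label{eq:rho}
\rho=\sum_{\alpha}\av{\bar\chi_\alpha}\,\chi^*_\alpha,\qquad
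\Big\|\sum_\alpha f_\alpha\chi_\alpha^*\Big\|_{L^2(\nu)}^2\le\sum_\alpha C^{|\alpha|}f_\alpha^2 .
\end{equation}
Here the sums are over patterns in $O$, including the empty one.

Let $r$ be the largest integer smaller than $2/\eps$, and let $d_*>r$ be a large constant. Each $\av{\bar\chi_\alpha}$ is a sum, over partitions of $\alpha$ without singletons, of products of cumulants. Define $\rho_0$ by deleting from (\ref{eq:rho}) all patterns with $|\alpha|>d_*$ and all partitions with a block larger than $r$. Then $\rho_0$ and $\nu$ depend only on the $O(P^r)$ observed cumulants of order at most $r$.

\emph{Size of the deleted terms.} By exchangeability, restricting a sum of squares over patterns of size $d$ to patterns in $O$ multiplies its expectation by at most $(P/N)^d$.

Let $\bar\chi$ be the vector of all the $\bar\chi_{i\tau}$ in the network, and let $\bar\chi'$ be an independent copy. At fixed $\bar\chi'$, the function $\bar\chi\cdot\bar\chi'$ has mean zero and gradient at most $C\sqrt N$. Lemma \ref{lem:poincare} gives, for every $d$,
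\[
\sum_{|\alpha|=d}\av{\bar\chi_\alpha}^2\le\frac1{d!}\av{(\bar\chi\cdot\bar\chi')^d}\le(C\sqrt N)^d .
\]
Patterns of size $d$ thus contribute at most $(CP/\sqrt N)^d\le(CN^{-1/6})^d$ to $\E\|\rho\|_{L^2(\nu)}^2$. Those of size one vanish, so $\E\|\rho-1\|_{L^2(\nu)}^2\le CN^{-1/3}$. Those of size greater than $d_*$ contribute less than any prescribed power of $N$ if $d_*$ is large enough.

A deleted partition of a pattern of size $d\le d_*$ has at most $1+(d-r-1)/2$ blocks. By Lemma \ref{lem:cumulants}, these partitions contribute at most
\[
C(P/N)^dN^{1+(d-r-1)/2}\le CP^{r+1}N^{-r}\le CN^{3-2/\eps},
\]
where we used $P\le\sqrt N$ and $r\ge2/\eps-1$. Hence $\E\|\rho-\rho_0\|^2_{L^2(\nu)}\le CN^{3-2/\eps}$.

Put $\eta=N^{7/2-2/\eps}$. Call $J$ \emph{good} if
\[
\|J\|\le K_0,\qquad \|\rho-\rho_0\|_{L^2(\nu)}^2\le\eta,\qquad \|\rho_0-1\|_{L^2(\nu)}^2\le N^{-1/4}.
\]
By Markov's inequality, $J$ is good with probability tending to one.

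\emph{Counting distinguishable laws.} For nonnegative measures, let $d_H(\mu,\mu')^2=\sum(\sqrt\mu-\sqrt{\mu'})^2$ be the squared Hellinger distance. It is at most the $\ell^1$ distance.

On a product space whose factors have atoms bounded below, a sum $F$ of functions of at most $d_*$ coordinates satisfies $\|F\|_{L^q}\le C\|F\|_{L^2}$ \cite[Chapter 10]{OD}. Applying this to $\rho_0-1$ with a large fixed $q$ gives $\nu(\rho_0<1/2)\le\eta$ for good $J$. With $\rho_0^+=\max(\rho_0,0)$, Cauchy--Schwarz yields
\begin{equation}\label{eq:hellinger}
d_H(\mu,\rho_0^+\nu)^2\le2\|\rho-\rho_0\|_{L^2(\nu)}^2+\int_{\rho_0<1/2}|\rho-\rho_0|\,d\nu\le3\eta .
\end{equation}

Divide the bounded range of the $O(P^r)$ retained cumulants into cubes of side $N^{-n}$, with $n$ a large constant. Since $r\eps<2$, the number of cubes is $\exp(O(P^r\log N))=\exp(o(N^2))$.

Suppose that two good matrices $J,J'$ fall in the same cube. Then $\nu'/\nu=1+O(PN^{-n})$. Also, $\rho_0$ is a sum of $O(P^{d_*})$ bounded terms, each Lipschitz in the retained cumulants. For large enough $n$, the two measures $\rho_0^+\nu$ are therefore within $\eta$ in $\ell^1$. By (\ref{eq:hellinger}), $d_H(\mu,\mu')^2\le C\eta$. Squared Hellinger distance is subadditive over independent trials and bounds squared total variation. For $L\le N^{2/\eps-4}$ we obtain
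\begin{equation}\label{eq:tv}
\|\mu^{\otimes L}-\mu'^{\otimes L}\|_{TV}^2\le CL\eta\le CN^{-1/2}.
\end{equation}

\emph{Conclusion.} Fix an estimator. From each cube containing a good matrix, choose one such matrix, generate $L$ trials from it and run the estimator. This produces a list of $\exp(o(N^2))$ matrices, independent of the true $J$. By (\ref{eq:tv}), the estimate computed from the true data can be coupled to belong to this list with probability tending to one.

Close the list under the $2^NN!$ signed permutations. Its size remains $\exp(o(N^2))$. For each nonzero member $Y$, the variable $\tr(Y^\top J)/\|Y\|_F$ is Gaussian with variance $J_0^2/N$. By a union bound, all these variables are $o(\sqrt N)$ with probability tending to one. Every member of the list then satisfies
\[
\|Y-J\|_F^2\ge\|J\|_F^2-o(N)=(1-o(1))J_0^2N .
\]
This proves Theorem \ref{thm:main}(b). \qed

\section{Discussion}

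For randomly initialized trials of fixed length, we have found the number of trials needed to reconstruct a subsampled SK network, up to a fixed power of $N$. The exponent $2/\eps$ has a simple origin. Cumulants of order $r$ supply about $P^r$ numbers, so they can encode $N^2$ couplings only once $r$ is about $2/\eps$. Their size is $N^{-(r-1)/2}$, so resolving them takes about $N^{r}$ trials. Theorem \ref{thm:main} shows that this count is correct and that an efficient algorithm attains it.

In this protocol, strong coupling is no obstacle in principle. The strength $J_0$ enters the constants but not the exponents for $L$. The lower bound, in turn, gives a precise sense in which ignorance of the hidden population is unavoidable: with too few trials, no treatment of it improves on the zero matrix at leading order. This concerns the matrix as a whole. It does not prevent learning the much smaller set of couplings that touch observed units.

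The results have clear limits. The algorithm needs $N$ and $J_0$, and its data requirement is far beyond present experiments. We have not optimized the additive constants $-4$ and $7$. The error is a mean square over couplings, so individual entries and weak low-rank structure may be missed.

The main restriction is the initial state. A uniformly random $s(0)$ is what a brief, strong random external field would produce, and the algorithm needs to observe neither that field nor $s(0)$. It does use the independence of the initial spins, which makes each unit contribute a single rank-one term to (\ref{eq:M}). In the stationary state the spins are correlated and this decomposition no longer applies. We have not proved either half of Theorem \ref{thm:main} for one long stationary recording, and it remains open whether the same exponent governs that case.

\end{document}
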